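# Worst-case experimental design for every optimality criterion: Arbitrary noise costs $O(d)$ extra responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical experimental design rests on one matrix formula. Under independent noise of variance $\sigma^2$, spending $k$ responses on a design with information matrix $\mathcal I$ gives an estimator with covariance $\sigma^2\mathcal I^{-1}/k$. Under arbitrary noise, randomized designs were known to recover the trace of this formula up to a constant factor. We recover the whole matrix, with constant one. For every design in $d$ dimensions we construct a random sample of expected size $k+O(d)$ whose weighted least squares estimator is exactly unbiased for the full-data fit, and whose excess covariance is at most $\sigma^2\mathcal I^{-1}/k$ in the positive semidefinite order. The residuals may be dependent, biased or adversarial, provided that each has second moment at most $\sigma^2$. Thus the A-, D-, E-, G- and V-optimality guarantees all carry over to the worst case at once, as do their Bayesian versions. The result follows from a finite-sample sandwich formula that holds for every response vector. We also prove that the error is approximately normal once $k\gg d$, and we give a design with Gaussian tails once $k\gg d\log d$. Our sampler is a continuous-time form of volume sampling with a spectral barrier. Its analysis uses a new potential function, built from the resolvent of the entrywise square of the hat matrix.

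## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a full rank matrix whose nonzero rows $x_1^\top,\dots,x_n^\top$ describe $n$ possible experiments, with hidden responses $y_1,\dots,y_n$. An *approximate design* is a probability vector $\mu$ on the experiments, and its information matrix is $\mathcal I_\mu=\sum_i\mu_ix_ix_i^\top$. Suppose that the responses are linear in $x_i$ up to independent noise of variance $\sigma^2$, and that experiment $i$ could be run exactly $k\mu_i$ times. Then least squares would have covariance

$$\frac{\sigma^2}{k}\,\mathcal I_\mu^{-1}.\tag{1}$$

The classical optimality criteria are monotone functions of this matrix (Pukelsheim, 2006). They include its trace (A), its determinant (D), its largest eigenvalue (E), and the largest (G) or average (V) prediction variance.

How much of this theory survives when the noise is arbitrary? Dereziński, Clarkson, Mahoney and Warmuth (2019) studied this question using *random experimental designs*. Such a design is a random pair $(S,\widehat w)$, independent of $y$, in which $S\subseteq[n]$ and $\widehat w$ is a function of $y_S$. We call it *unbiased* for a linear statistic $\bar w=\bar w(y)$ if $\mathbb E[\widehat w\mid y]=\bar w$ for every $y$. For a random $y$ with finite second moment, its *excess covariance* is

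$$\mathcal E[\widehat w]=\mathbb E\big[(\widehat w-\bar w)(\widehat w-\bar w)^\top\big]=\mathrm{Var}[\widehat w]-\mathrm{Var}[\bar w].$$

Fixed vectors $y$ are included as a special case.

**Theorem 1 (Dereziński et al., 2019).** *Let $\phi=\mathrm{tr}((X^\top X)^{-1})$ and $\epsilon>0$. Some design of size $O(d\log n+\phi/\epsilon)$ is unbiased for $X^\dagger y$ and satisfies $\mathrm{tr}\,\mathcal E[\widehat w]\le\epsilon\,\mathbb E\|y-XX^\dagger\mathbb E[y]\|^2$ for every random $y$.*

For uniform $\mu$, this recovers the trace of (1) up to a constant factor, and the same paper treats the V-criterion. A trace bound does not control how the error is spread over directions. For a single coefficient or prediction, it can be weaker than (1) by a factor of $d$.

### 1.1 The classical covariance under arbitrary responses

For a design $\mu$ with invertible $\mathcal I_\mu$, define the best linear fit and the noise level by

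$$w_\mu(y)=\arg\min_w\sum_i\mu_i(y_i-x_i^\top w)^2,\qquad \sigma_\mu^2(y)=\max_{i:\,\mu_i>0}\mathbb E\big[(y_i-x_i^\top w_\mu(y))^2\big].$$

If $\mathbb E[y]=Xw^*$, then $\mathbb E[w_\mu(y)]=w^*$ for every $\mu$. For uniform $\mu$ we have $w_\mu(y)=X^\dagger y$, and independent noise of variance $\sigma^2$ has $\sigma_\mu^2(y)\le\sigma^2$. Our main result is that (1) remains an upper bound for all responses.

**Theorem 2.** *For every $X$, $\mu$ and $k>0$, there is a random experimental design with $\mathbb E|S|\le k+134d$ whose weighted least squares estimator is unbiased for $w_\mu(y)$ and satisfies*

$$\mathcal E[\widehat w]\ \preceq\ \frac{\sigma_\mu^2(y)}{k}\,\mathcal I_\mu^{-1}\qquad\text{for every random } y.$$

*For $k\ge d$, the same bound is attained by an unbiased linear estimator that never uses more than $k+O(d\log(2k/d))$ responses.*

There is no assumption on leverage scores or conditioning. An additive term of order $d$ is needed, because the bound forces exact recovery of noiseless responses however small $k$ is.

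Theorem 2 follows from a bound that adapts to the location of the noise and allows a ridge penalty $\Lambda\succeq0$. Write

$$K=(X^\top X+\Lambda)^{-1},\quad H=XKX^\top,\quad \ell_i=H_{ii},\quad d_\Lambda=\sum_i\ell_i,\quad \Delta=\mathrm{diag}(\ell)-H\circ H,$$

where $\circ$ is the entrywise product. When $\Lambda=0$, the $\ell_i$ are the leverage scores, $d_\Lambda=d$, and $\Delta$ is the Laplacian of the graph with edge weights $H_{ij}^2$. Squares of vectors and inequalities between vectors are entrywise.

**Theorem 3.** *Let $\pi\in\mathbb R^n$ be positive, with $\sum_i\pi_i=k$. There is a design with $\mathbb E|S|\le k+134d_\Lambda$ whose weighted ridge estimator is unbiased for $\bar w=KX^\top y$. For every random $y$, with residual $\xi=y-X\bar w$, it satisfies*

$$\mathcal E[\widehat w]\ \preceq\ KX^\top\mathrm{diag}(s)\,XK,\qquad\text{where}\quad\big(\mathrm{diag}(\pi)+12\Delta\big)s=\mathbb E[\xi^2].\tag{2}$$

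Without the term $12\Delta$, this is the asymptotic sandwich covariance of i.i.d. sampling from $\pi/k$ (White, 1980; Ma et al., 2020). The extra term diffuses the noise between experiments that the hat matrix links.

The matrix $\mathrm{diag}(\pi)+12\Delta$ has nonpositive off-diagonal entries, and $(\Delta\mathbf 1)_i=x_i^\top K\Lambda Kx_i\ge0$. Its inverse is therefore entrywise nonnegative, which gives

$$0\le s_i\le\max_j\frac{\mathbb E[\xi_j^2]}{\pi_j}\qquad\text{and}\qquad\sum_i\pi_is_i\le\mathbb E\|\xi\|^2.\tag{3}$$

Here is what these results give in four settings.

1. *Classical criteria.* Every monotone function of the excess covariance is at most its value at (1). For example, a G-optimal $\mu$ makes the excess variance of every prediction at most $\sigma_\mu^2(y)\,d/k$.

2. *Worst-case regression.* Let $y$ be fixed, with least squares residuals in $[-\sigma,\sigma]$. One design satisfies $\mathbb E[(c^\top(\widehat w-X^\dagger y))^2]\le\frac{n\sigma^2}{k}c^\top(X^\top X)^{-1}c$ for all such $y$ and all $c$.

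3. *Bounded total noise.* Take $\Lambda=0$ and the inverse scores $\pi_i=k\,x_i^\top(X^\top X)^{-2}x_i/\phi$. Then (3) gives $\mathrm{tr}\,\mathcal E[\widehat w]\le\frac\phi k\mathbb E\|\xi\|^2$. This is Theorem 1 with expected size $\phi/\epsilon+O(d)$.

4. *Bayesian design.* Dereziński et al. (2019) asked for an extension that exploits a prior. The following corollary attains the Gaussian posterior covariance, with an overhead that depends only on the effective dimension.

**Corollary 4.** *Given $\Gamma\succ0$ and $\sigma,k>0$, let $\Lambda=\frac{\sigma^2}{k}\Gamma^{-1}$. There is a design of expected size at most $k+134\,\mathrm{tr}(\mathcal I_\mu(\mathcal I_\mu+\Lambda)^{-1})$ with the following property. Write $y=Xw+z$ with $w=w_\mu(y)$, and suppose that $\mathbb E[ww^\top]\preceq\Gamma$, $\mathbb E[zw^\top]=0$ and $\mathbb E[z_i^2]\le\sigma^2$ for all $i$. Then*

$$\mathbb E\big[(\widehat w-w)(\widehat w-w)^\top\big]\preceq\Big(\Gamma^{-1}+\frac{k}{\sigma^2}\mathcal I_\mu\Big)^{-1}.$$

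The comparison with Gaussian noise extends beyond second moments. Below, $d_W$ is the Wasserstein-1 distance and $C$ is an absolute constant.

**Theorem 5.** *Use the design of Theorem 3 with $\Lambda=0$ and $\pi\ge\ell/\epsilon$, where $0<\epsilon\le1$. Let $y$ be fixed with $\xi^2\le\beta\pi$, and let $c^\top Kc=1$. Then*

$$d_W\big(c^\top(\widehat w-\bar w),\ \mathcal N(0,V)\big)\le C\epsilon^{1/4}\sqrt\beta,\qquad\text{where}\quad V=\sum_i\frac{(c^\top Kx_i)^2\xi_i^2}{\pi_i}\le\beta.$$

For instance, $\pi_i=k/n+\ell_i\sqrt{k/d}$ allows $\epsilon=\sqrt{d/k}$ and $\beta=n\|\xi\|_\infty^2/k$. So the normal approximation holds with $(1+o(1))k$ expected responses whenever $k/d\to\infty$. Once $k\gg d\log d$, a second design matches the Gaussian moment generating function as well.

**Theorem 6.** *For every $X$, $\mu$ and $k\ge d$, there is a design of expected size $k+O(d^{1/3}k^{2/3}+d\log 2k)$ with a linear estimator that is unbiased for $w_\mu(y)$. For every fixed $y$ with $|y_i-x_i^\top w_\mu(y)|\le\sigma$ on the support of $\mu$, it satisfies*

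$$\mathbb E\exp\big(c^\top(\widehat w-w_\mu(y))\big)\le\exp\Big(\frac{\sigma^2}{2k}\,c^\top\mathcal I_\mu^{-1}c\Big)\qquad\text{for all }c\in\mathbb R^d.$$

By the sub-Gaussian comparison theorem (Talagrand, 2014), the expected error of this design in any norm is at most a constant times that of a Gaussian with covariance (1).

### 1.2 Minimax-optimal design for every criterion

Now fix the target $X^\dagger y$, and let $\sigma^2(y)$ be the noise level for uniform $\mu$. A *criterion* is any real function $\Phi$ that is nondecreasing in the positive semidefinite order. In analogy with the minimax value of Dereziński et al. (2019), define

$$R_k^\Phi(X)=\inf_{(S,\widehat w)}\ \sup_{y:\ \sigma^2(y)\le1}\Phi\big(\mathcal E[\widehat w]\big).$$

The infimum runs over all unbiased designs of expected size at most $k$, including those with nonlinear estimators. We compare this value with

$$V_k^\Phi(X)=\inf\Big\{\Phi\big(X^\dagger\,\mathrm{diag}(1/p_i-1)\,X^{\dagger\top}\big):\ p\in(0,1]^n,\ \textstyle\sum_ip_i\le k\Big\},$$

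which is a convex program when $\Phi$ is convex.

**Theorem 7.** *Let $\nu=n\max_ix_i^\top(X^\top X)^{-1}x_i$ and $k'=k+2\sqrt{k\nu}+134d$. For every criterion $\Phi$,*

$$R_{k'}^\Phi(X)\ \le\ V_k^\Phi(X)\ \le\ R_k^\Phi(X).$$

When the leverage scores are balanced, so that $\nu=O(d)$, this determines the minimax sample size for every criterion up to a factor $1+O(\sqrt{d/k})$ for $k\ge d$.

### 1.3 Construction and efficiency of the design

The design behind Theorem 1 is *rescaled volume sampling*. It takes $d$ rows with probability proportional to $\det(X_S)^2$, adds $k-d$ i.i.d. rows from a distribution $q$, and returns a weighted least squares fit. That design does not satisfy our bounds.

**Proposition 8.** *For $d\ge2$ and $0<\delta\le1/d$, there are $X$ and $y\in[-1,1]^n$ with $X^\dagger y=0$ and $n[(X^\top X)^{-1}]_{11}\le d$ for which the following holds. For every $k\ge d$ and every mixture $q$ of the uniform, leverage score and inverse score distributions, rescaled volume sampling has*

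$$\Pr(\widehat w_1=1/\delta)\ge\tfrac14\,d\,\delta^2\,4^{-k/d}.$$

For $k\le\frac14d\log_2d$, the variance of $\widehat w_1$ therefore exceeds the bound of Theorem 2 by a factor of at least $\sqrt d/4$. For every $k$, its third absolute moment is unbounded as $\delta\to0$.

Our sampler starts with weight one on every experiment and lowers all weights to zero at unit speed. Meanwhile, randomly selected experiments receive upward jumps. The construction and its analysis have three ingredients:

1. *Volume-sampling rates* make the weighted least squares solution a martingale.
2. *A spectral barrier* keeps the weighted Gram matrix above half of its initial value, at a cost of $O(d)$ extra selections.
3. *A resolvent potential* shows that large residuals and large influence on a given direction do not build up on the same experiments.

The third ingredient is the main new idea. The process can be simulated exactly with $O(k+d)$ expected evaluations of its rates, each costing $O(nd^2)$ operations.

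## 2 Related work

**Classical experimental design.** For independent homoscedastic noise, Allen-Zhu et al. (2017) round any approximate design with loss $1+\epsilon$ once $k=\Omega(d/\epsilon^2)$. For the same noise, volume sampling bounds the covariance in the semidefinite order (Dereziński and Warmuth, 2018, extending Avron and Boutsidis, 2013). Dereziński, Liang and Mahoney (2020) give a Bayesian version. Like these volume sampling bounds, ours average over the randomness of the design. Azriel (2021) finds asymptotically minimax random designs under misspecification.

**Subset selection for worst-case regression.** Chen and Price (2019) obtain a $(1+\epsilon)$-approximate loss from $O(d/\epsilon)$ responses with a biased estimator. Dereziński, Warmuth and Hsu (2022) obtain it in expectation from $O(d\log d+d/\epsilon)$ responses with an unbiased one. Both control a sum over directions. Price, Song and Woodruff (2017) control individual directions using sketches that read every response. More recently, Rhee, Byun and Seo (2026) study the covariance of volume-sampled least squares, and Niu et al. (2026) study bias correction for subsampled least squares. We know of no earlier design that attains (1) for adversarial residuals at size $O(d)$, even up to a constant factor.

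**Inference under misspecification.** Ma et al. (2020) derive asymptotic sandwich formulas for sampling estimators. In growing dimension, the bias of least squares limits the standard normal approximation to $k\gg d^2$. Bias corrections extend this range (Chang, Kuchibhotla and Rinaldo, 2023), and higher-order corrections reach essentially linear dimension under boundedness conditions (Liu and Li, 2023). Camilleri, Katz-Samuels and Jamieson (2021) obtain sub-Gaussian bounds for a prescribed set of directions, with errors that scale with the responses rather than the residuals. Harshaw et al. (2024) give sub-Gaussian designs for a scalar treatment effect.

**Origins of the techniques.** The inverse Gram matrix is used as a martingale by Dereziński and Warmuth (2018) and, for graphs, by Bravo-Hermsdorff and Gunderson (2019). Our barriers adapt those of Batson, Spielman and Srivastava (2012), in the randomized form due to Lee and Sun (2015). The matrix $H\circ H$ is classical in variance estimation (Rao, 1970). Letting the radius of a power series shrink over time is a standard device from the Cauchy–Kovalevskaya theorem. The appendices use repeated residual correction (Halton, 1962; Krieg, 2019), the lower bound of Godambe and Joshi (1965), and an inequality of Delyon (2009).

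## 3 Volume sampling with a barrier

Replace $x_i$ by $K^{1/2}x_i$ and $\Lambda$ by $K^{1/2}\Lambda K^{1/2}$. This leaves $H$ and $\xi$ unchanged and transforms both sides of (2) in the same way. Writing $B=X^\top X$, we may thus assume

$$B+\Lambda=I,\qquad H=XX^\top,\qquad \ell_i=\|x_i\|^2,\qquad \mathrm{tr}\,B=d_\Lambda.$$

For weights $\omega\in\mathbb R^n_{\ge0}$ and a time $t\in[0,1]$, define

$$M=\Lambda+\sum_i\omega_ix_ix_i^\top,\qquad P=XM^{-1}X^\top,\qquad w=M^{-1}\sum_i\omega_ix_iy_i,$$

$$N=M-\tfrac12I-\tfrac{1-t}4B,\qquad Y=N^{-1}.$$

As long as $N\succ0$, set

$$\frac1{\tau_j}=\pi_j+120\ell_j,\qquad \frac1{\alpha_j}=\frac1{\tau_j}+3x_j^\top Yx_j,\qquad \frac1{\theta_j}=\frac1{\alpha_j}+P_{jj}.\tag{4}$$

Then $\theta_j\le\alpha_j\le\tau_j$, and $\tau_j$ does not depend on the state.

**Definition (barrier volume sampling).** Start at $t=0$ with $\omega=\mathbf 1$. All coordinates of $\omega$ decrease at unit speed, and coordinate $j$ jumps up by $\alpha_j$ at rate $1/\theta_j$. At $t=1$, return $S=\{j:\omega_j>0\}$ and $\widehat w=w$.

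The weights evolve independently of $y$. At time one, each weight equals the sum of its jumps. So $|S|$ is at most the number of jumps, and $\widehat w$ depends only on $y_S$. With $\partial_j=\partial/\partial\omega_j$, the generator of the process is

$$\mathcal LZ=\partial_tZ-\sum_j\partial_jZ+\sum_j\frac{Z(t,\omega+\alpha_je_j)-Z(t,\omega)}{\theta_j}.$$

**Lemma 9.** *Almost surely the process reaches time one, with $M\succ\frac12I$ throughout. Moreover, $\mathbb E[Y_t]\preceq4I$ for all $t$, and the expected number of jumps is at most $k+134d_\Lambda$.*

**Proof.** Initially $N\succeq\frac14I$. Between jumps $\dot N=-\frac34B$, so $\dot Y=\frac34YBY$. A jump at $j$ subtracts from $Y$ the matrix

$$\frac{\alpha_j\,Yx_jx_j^\top Y}{1+\alpha_jx_j^\top Yx_j}\ \succeq\ \frac34\alpha_j\,Yx_jx_j^\top Y,$$

and it occurs at rate at least $1/\alpha_j$. Summing over $j$ gives $\mathcal LY\preceq0$.

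For $\kappa>4d$, let $T_\kappa$ be the first time that $\mathrm{tr}\,Y\ge\kappa$. This trace increases only continuously, so until $T_\kappa$ we have $N\succ0$ and bounded rates. The stopped $Y$ is a supermartingale, and hence $\Pr(T_\kappa\le1)\le4d/\kappa$. Letting $\kappa\to\infty$ proves the first claim, and Fatou's lemma proves the second.

The total jump rate is $k+120d_\Lambda+3\,\mathrm{tr}(BY)+\mathrm{tr}\,P$. Its expectation is at most $k+(120+12+2)d_\Lambda$. ∎

Up to $T_\kappa$, the jumps have bounded size and their number is dominated by a Poisson variable. The functions in this section and the next, together with their generators, grow at most polynomially in that number. Dynkin's formula therefore applies to them up to $T_\kappa$.

Fix $y\in\mathbb R^n$ and a direction $c\in\mathbb R^d$. Define the current *influence* and *residual* vectors

$$u=XM^{-1}c,\qquad r=y-Xw.$$

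Differentiation gives

$$\partial_j(c^\top w)=u_jr_j,\quad \partial_ju_i=-P_{ij}u_j,\quad \partial_jr_i=-P_{ij}r_j,\quad \partial_jP_{im}=-P_{ij}P_{jm}.\tag{5}$$

**Lemma 10.** *Let $Z$ and $Z'$ each be $c^\top w$ or an entry of $u$, $r$ or $P$. A jump at $j$ changes $Z$ by exactly $\theta_j\partial_jZ$. Consequently,*

$$\mathcal LZ=0,\qquad \mathcal L(ZZ')=\sum_j\theta_j\,\partial_jZ\,\partial_jZ'.$$

**Proof.** We have $\theta_j=\alpha_j/(1+\alpha_jP_{jj})$. By the Sherman–Morrison formula, the jump changes $M^{-1}$ by $-\theta_jM^{-1}x_jx_j^\top M^{-1}$ and changes $w$ by $\theta_jM^{-1}x_jr_j$. Comparing with (5) proves the first claim. Substituting it into $\mathcal L$ proves the rest. ∎

To simulate the process, use time windows of length $h=1/(2\,\mathrm{tr}(BY))$, and start a new window after each jump. Since $hB\preceq N/2\preceq M/2$, every rate stays between its initial value and twice that value during a window. The next jump can thus be drawn by thinning, with acceptance probability at least $1/2$. The number of completed windows is at most $2\int_0^1\mathrm{tr}(BY)\,dt$, whose expectation is at most $8d_\Lambda$. This gives the cost stated in Section 1.3.

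## 4 Proof of Theorems 2 and 3

By Lemma 10, the variance of $c^\top w$ accumulates at rate

$$\sum_j\theta_ju_j^2r_j^2\ \le\ \sum_j\tau_ju_j^2r_j^2.$$

At time zero, the right side is at most the sandwich variance. Afterwards $u$ and $r$ are driven by the same jumps, so they could become large on the same rows, and separate bounds on their norms do not exclude this. Applying $\mathcal L$ to the right side produces terms $u_i^2P_{ij}^2r_j^2$, and applying it again produces longer chains. We sum all these chains in one resolvent.

Define an inner product and three operators on $\mathbb R^n$ by

$$\langle f,g\rangle=\sum_i\tau_if_ig_i,\qquad (Gf)_i=\sum_jP_{ij}^2\tau_jf_j,\qquad (Df)_i=\tau_i\ell_if_i,\qquad W=G+D.$$

Write $\|\cdot\|_\tau$ for the associated norm. All three operators are self-adjoint and have nonnegative entries. Whenever $M\succeq\frac12I$,

$$P_{jj}\le2\ell_j,\qquad \sum_iP_{ij}^2=x_j^\top M^{-1}BM^{-1}x_j\le4\ell_j.\tag{6}$$

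The norm of a self-adjoint operator equals its spectral radius, which is at most its largest absolute column sum. Since $\tau_j\ell_j\le1/120$, we get

$$\|G\|_\tau\le4\max_j\tau_j\ell_j,\qquad \|W\|_\tau\le\tfrac1{24}.\tag{7}$$

For $0\le\rho\le12$, the resolvent $R=(I-\rho W)^{-1}=\sum_{m\ge0}\rho^mW^m$ thus has nonnegative entries and norm at most 2. Our potential is

$$F_\rho(\omega)=\langle u^2,Rr^2\rangle\ \ge\ \sum_j\tau_ju_j^2r_j^2.$$

The key lemma shows that its growth can be paid for by decreasing $\rho$ at a constant speed.

**Lemma 11.** *At every state with $N\succ0$, and for every $\rho\in[0,12]$, we have $\mathcal LF_\rho\le12\,\partial_\rho F_\rho$.*

**Proof.** At the given state, let $f=Ru^2$ and $g=Rr^2$. These vectors are nonnegative, and

$$f=u^2+\rho Wf,\qquad g=r^2+\rho Wg,\qquad \partial_\rho F_\rho=\langle f,Wg\rangle.\tag{8}$$

From now on hold $f$ and $g$ fixed, while $u$, $r$ and $W$ vary with $\omega$. Define

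$$J=\langle u^2,g\rangle+\langle f,r^2\rangle-\langle f,(I-\rho W)g\rangle,$$

$$a=u^2-(I-\rho W)f,\qquad b=r^2-(I-\rho W)g.$$

Expanding $\langle a,Rb\rangle$ shows that $F_\rho=J+\langle a,Rb\rangle$ for all $\omega$. Both $a$ and $b$ vanish at the given state, so $\langle a,Rb\rangle$ and its gradient vanish there. Let a superscript $j$ denote the value after a jump at $j$. Then

$$\mathcal LF_\rho=\mathcal LJ+\sum_j\theta_j^{-1}\langle a^j,R^jb^j\rangle.\tag{9}$$

*The first term.* Up to an additive constant, $J$ is a nonnegative combination of the squares $u_i^2$, $r_i^2$ and $P_{im}^2$. Lemma 10, (5) and $\theta_j\le\tau_j$ give

$$\begin{aligned}\mathcal LJ&\le\langle Gu^2,g\rangle+\langle f,Gr^2\rangle+\rho\langle Gf,Gg\rangle\\&=\langle u^2+\rho Gf,\,Gg\rangle+\langle f,Gr^2\rangle\ \le\ 2\langle f,Wg\rangle.\end{aligned}\tag{10}$$

The last step uses $u^2+\rho Gf\le f$ and $r^2\le g$, which follow from (8).

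*The second term.* For each $i$, form the Euclidean vector

$$v_i=\Big(u_i,\ \big(\sqrt{\rho\tau_mf_m}\,P_{im}\big)_{m\in[n]}\Big),\qquad\text{so that}\quad \|v_i\|^2=u_i^2+\rho(Gf)_i\le f_i.$$

By Lemma 10, a jump at $j$ replaces $v_i$ by $v_i-\theta_jP_{ij}v_j$. The operator $D$ does not change. Therefore

$$|a_i^j|=\Big|\,\|v_i-\theta_jP_{ij}v_j\|^2-\|v_i\|^2\Big|\le2\theta_j|P_{ij}|\sqrt{f_if_j}+\theta_j^2P_{ij}^2f_j.\tag{11}$$

From $P_{ij}^2\le P_{ii}P_{jj}$ and (6), we get

$$\theta_j^2\sum_i\tau_iP_{ij}^4\le\tau_j^2\,P_{jj}\,\max_i(\tau_iP_{ii})\sum_iP_{ij}^2\le\frac{16}{120}(\tau_j\ell_j)^2\le\tau_j\ell_j.$$

Take $\|\cdot\|_\tau$ over $i$ in (11), and then apply Cauchy–Schwarz:

$$\|a^j\|_\tau\le\theta_j\sqrt{f_j}\Big(2\sqrt{(Gf)_j}+\sqrt{(Df)_j}\Big)\le\theta_j\sqrt{5f_j(Wf)_j}.$$

The vector $r$ jumps by the same rule as $u$, so likewise $\|b^j\|_\tau\le\theta_j\sqrt{5g_j(Wg)_j}$. A jump increases $M$, so $\|R^j\|_\tau\le2$. It follows that

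$$\begin{aligned}\sum_j\theta_j^{-1}\langle a^j,R^jb^j\rangle&\le10\sum_j\tau_j\sqrt{f_j(Wg)_j\cdot g_j(Wf)_j}\\&\le5\langle f,Wg\rangle+5\langle g,Wf\rangle=10\langle f,Wg\rangle.\end{aligned}$$

Combining this with (8), (9) and (10) proves the lemma. ∎

**Proof of Theorem 3.** Lemma 9 gives the size bound. First let $y$ be fixed. By Lemma 11, the process $F_{12(1-t)}(\omega_t)$ stopped at $T_\kappa$ is a nonnegative supermartingale. By Lemma 10, the stopped $c^\top w$ is a martingale that starts at $c^\top\bar w$. Hence

$$\mathbb E\big[(c^\top(w_{1\wedge T_\kappa}-\bar w))^2\big]=\mathbb E\int_0^{1\wedge T_\kappa}\sum_j\theta_ju_j^2r_j^2\,dt\le F_{12}(\mathbf 1).$$

This bound does not depend on $\kappa$. As $\kappa\to\infty$, uniform integrability and Fatou's lemma give

$$\mathbb E[c^\top\widehat w]=c^\top\bar w,\qquad \mathbb E\big[(c^\top(\widehat w-\bar w))^2\big]\le F_{12}(\mathbf 1).$$

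At $\omega=\mathbf 1$ we have $u=Xc$, $r=\xi$ and $P=H$. Let $g=(I-12W)^{-1}\xi^2$ and $\tilde s_i=\tau_ig_i\ge0$. The equation defining $g$ reads

$$(\pi_i+120\ell_i)\tilde s_i=\xi_i^2+12\sum_jH_{ij}^2\tilde s_j+12\ell_i\tilde s_i.$$

Thus $(\mathrm{diag}(\pi)+12\Delta)\tilde s=\xi^2-96\,\mathrm{diag}(\ell)\tilde s\le\xi^2$. The inverse of the matrix on the left is entrywise nonnegative, so $\tilde s\le s$. Therefore

$$F_{12}(\mathbf 1)=\sum_i(x_i^\top c)^2\tilde s_i\le c^\top X^\top\mathrm{diag}(s)Xc.\tag{12}$$

The design does not depend on $c$, so (2) holds for every fixed $y$. Its right side is linear in $\xi^2$, and averaging over $y$ finishes the proof. ∎

**Proof of Theorem 2.** Discard the rows with $\mu_i=0$. Apply Theorem 3 to the rows $\sqrt{\mu_i}\,x_i$ and the responses $\sqrt{\mu_i}\,y_i$, with $\Lambda=0$ and $\pi=k\mu$. Then $\bar w=w_\mu(y)$, $K=\mathcal I_\mu^{-1}$ and $\mathbb E[\xi_i^2]\le\mu_i\sigma_\mu^2(y)$. By (3), $s_i\le\sigma_\mu^2(y)/k$ for all $i$, and (2) gives the bound. The version with a fixed budget is proved in Appendix B. ∎

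Two questions remain open. Theorems 2 and 5 work at linear size, whereas our proof of Gaussian tails needs order $d\log d$ responses, and we do not know whether that logarithm is necessary. We also do not know whether the overhead $134d$, which we did not optimize, can be reduced to $d$.

## A The minimax value and the limits of volume sampling

**Proof of Theorem 7.** *Lower bound.* This is the argument of Godambe and Joshi (1965). Take any unbiased design of expected size at most $k$ with finite variance, and put $p_i=\Pr(i\in S)$. Let $y$ have independent uniform $\pm1$ entries, so that $\sigma^2(y)\le1$.

Fix $c$, and write $a=X^{\dagger\top}c$ and $h=c^\top\widehat w$. Let $h_i$ be the conditional expectation of $hy_i$ given the design. Then $h_i=0$ when $i\notin S$, and unbiasedness gives $\mathbb E[h_i]=a_i$. Since no row of $X$ is zero, this forces $p_i>0$. By the Bessel and Cauchy–Schwarz inequalities,

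$$\mathbb E[h^2]\ge\sum_i\mathbb E[h_i^2]\ge\sum_ia_i^2/p_i.$$

Subtracting $\mathrm{Var}[a^\top y]=\sum_ia_i^2$ gives $\mathcal E[\widehat w]\succeq X^\dagger\mathrm{diag}(1/p_i-1)X^{\dagger\top}$. Hence $R_k^\Phi(X)\ge V_k^\Phi(X)$.

*Upper bound.* Let $p$ be feasible and let $\gamma=\sqrt{\n u/k}$, where $\nu$ is as in the theorem; that is, $\gamma^2=\nu/k$. Obtain a pilot estimate $v$ from Theorem 2, with uniform $\mu$ and parameter $\sqrt{k\nu}$. If $\sigma^2(y)\le1$, then unbiasedness of $v$ gives

$$\mathbb E[(y_i-x_i^\top v)^2]\le1+\nu/\sqrt{k\nu}=1+\gamma.$$

Independently of $v$, put each $i$ into a set $S'$ independently with probability $p_i'=\min\{1,(1+\gamma)p_i\}$. Return

$$\widehat w=v+(X^\top X)^{-1}\sum_{i\in S'}\frac{x_i(y_i-x_i^\top v)}{p_i'}.$$

Given $v$ and $y$, this estimator has mean $X^\dagger y$. Therefore

$$\mathcal E[\widehat w]\preceq(1+\gamma)\,X^\dagger\mathrm{diag}(1/p_i'-1)X^{\dagger\top}\preceq X^\dagger\mathrm{diag}(1/p_i-1)X^{\dagger\top}.$$

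The expected size is at most $(1+\gamma)k+\sqrt{k\nu}+134d=k'$. ∎

**Proof of Proposition 8.** Take two copies of the row $e_1$, each with response $-(d-1)\delta$. For $j=2,\dots,d$, take the two rows $e_j\pm\delta e_1$, with responses $\pm1$. Then $n=2d$ and $X^\top y=0$. Also $X^\top X=2\,\mathrm{diag}(\gamma,1,\dots,1)$, where $\gamma=1+(d-1)\delta^2$. Replicating all rows equally gives the same example with arbitrarily large $n$.

The copies of $e_1$ have the smallest leverage scores and the smallest inverse scores, so their total mass under $q$ is at most $1/d$. The volume sample contains at most one of them. It contains one with probability equal to their total leverage, which is $1/\gamma$. So the whole design avoids these rows with probability at least

$$(1-1/\gamma)(1-1/d)^{k-d}\ge\tfrac14\,d\,\delta^2\,4^{-k/d}.$$

On that event the sampled rows have full rank and are fitted exactly by $e_1/\delta$. ∎

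## B Omitted proofs from Section 1.1

In the next proof and in Appendix C, we rescale the rows and responses by $\sqrt{\mu_i}$ and change basis so that $X^\top X=I$. The target is then $\bar w=X^\top y$. The residual satisfies $X^\top\xi=0$ and $\mathbb E[\xi_i^2]\le\sigma^2\mu_i$, where $\sigma$ is the noise level.

**Proof of Theorem 2, fixed budget.** For a positive vector $\lambda$, a *correction with intensity $\lambda$* draws $m=\lceil\sum_i\lambda_i\rceil$ fresh i.i.d. indices from $q\propto\lambda$. It maps an estimate $v$ to

$$v'=v+\frac1m\sum_{t=1}^m\frac{x_{i_t}(y_{i_t}-x_{i_t}^\top v)}{q_{i_t}}.$$

Given $y$ and all earlier randomness, $v'$ has mean $\bar w$. Since $mq_i\ge\lambda_i$,

$$\mathcal E[v']\preceq\sum_i\frac{\mathbb E[(y_i-x_i^\top v)^2]}{\lambda_i}\,x_ix_i^\top.\tag{13}$$

Start with the design already constructed, with parameter $d$, conditioned on $|S|\le270d$. This event has probability at least $1/2$ and does not depend on $y$. So the resulting estimate $v$ satisfies $\mathbb E[(v-\bar w)(v-\bar w)^\top]\preceq2\sigma^2I/d$, and hence

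$$\mathbb E[(y_i-x_i^\top v)^2]\le2\sigma^2\mu_i+4\sigma^2\ell_i/d.$$

By (13), a correction with intensity $2d\mu+4\ell$ gives an unbiased $v_0$ with $\mathcal E[v_0]\preceq\sigma^2I/d$.

Let $J=\lceil\log_2(1+k/d)\rceil$ and $k_j=2^{j-1}k/(2^J-1)$. Then $k_0\le d$ and $\sum_{j=1}^Jk_j=k$. Obtain $v_j$ from $v_{j-1}$ by a correction with intensity $k_j\mu+2\ell$. If $\mathcal E[v_{j-1}]\preceq\sigma^2I/k_{j-1}$, then unbiasedness gives

$$\mathbb E[(y_i-x_i^\top v_{j-1})^2]\le\sigma^2(\mu_i+2\ell_i/k_j).$$

So (13) yields $\mathcal E[v_j]\preceq\sigma^2I/k_j$ for every $j$, by induction.

The errors $v_j-\bar w$ are martingale differences. Thus $\widehat w=\sum_{j=1}^J(k_j/k)v_j$ is unbiased and has $\mathcal E[\widehat w]\preceq\sigma^2I/k$. It uses at most $k+276d+(2d+1)J$ responses. ∎

**Proof of Corollary 4.** Apply Theorem 3 to the rows $\sqrt{\mu_i}\,x_i$ and the responses $\sqrt{\mu_i}\,y_i$, with $\pi=k\mu$. Then $K=(\mathcal I_\mu+\Lambda)^{-1}$ and $w-\bar w=K\Lambda w$. The second moment of this vector is at most $K\Lambda\Gamma\Lambda K=\frac{\sigma^2}kK\Lambda K$.

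The rescaled residual is $\xi_i=\sqrt{\mu_i}\,(z_i+x_i^\top K\Lambda w)$, so

$$\mathbb E[\xi_i^2]\le\sigma^2\mu_i+\frac{\sigma^2}k\mu_i\,x_i^\top K\Lambda Kx_i=\frac{\sigma^2}k\big(\pi_i+(\Delta\mathbf 1)_i\big).$$

It follows that $s_i\le\sigma^2/k$ for all $i$. Because $\mathbb E[\widehat w\mid y]=\bar w$, the two sources of error add:

$$\mathbb E\big[(\widehat w-w)(\widehat w-w)^\top\big]\preceq\frac{\sigma^2}k\big(K\mathcal I_\mu K+K\Lambda K\big)=\frac{\sigma^2}kK.\qquad∎$$

**Proof of Theorem 5.** Use the normalization of Section 3, so that $\|c\|=1$. Put $h=c^\top(\widehat w-\bar w)$ and $\psi=u\circ r$. Let $z$ be the initial value of $\psi$, so that $z_j=(x_j^\top c)\xi_j$ and $\sum_jz_j=0$.

Mark each jump at $j$ with probability $\pi_j\theta_j\le1$. The marked jumps have constant rates $\pi_j$, so they form independent Poisson processes. Let $Z$ be the sum of $z_j/\pi_j$ over the marked jumps. It has mean zero and variance $V$.

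For a sum of independent centered variables $U_i$ with total variance $V>0$, the distance $d_W$ to $\mathcal N(0,V)$ is at most $\sum_i\mathbb E|U_i|^3/V$ (Goldstein, 2010). Apply this to the increments of $Z$ over ever finer partitions of $[0,1]$. We obtain

$$d_W(Z,\mathcal N(0,V))\le\max_j|z_j|/\pi_j\le\sqrt{\epsilon\beta},$$

which also holds trivially when $V=0$. It remains to show that $\mathbb E[(h-Z)^2]\le C\sqrt\epsilon\,\beta$.

By (3) we have $s_i\le\beta$, so the equation for $s$ gives $\pi_is_i\le\xi_i^2+12\ell_i\beta$. Hence

$$\mathbb E[h^2]\le V+12\epsilon\beta.$$

Both $h$ and $Z$ are terminal values of square-integrable martingales. Their covariation gives

$$\mathbb E[hZ]=\int_0^1\mathbb E\sum_j\theta_j\psi_jz_j\,dt.$$

By (12) and the supermartingale property, $\mathbb E\|\psi\|_\tau^2\le\beta$ at every time, with or without stopping at $T_\kappa$. In particular $\|z\|_\tau^2\le\beta$. Lemma 10 gives $|\mathcal L\psi|\le G|\psi|$, and (7) gives $\|G\|_\tau\le4\epsilon$. Dynkin's formula passes to the limit $\kappa\to\infty$ by uniform integrability, and yields

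$$\mathbb E\langle\psi,z\rangle\ge\|z\|_\tau^2-4\epsilon\beta\ge V-124\epsilon\beta.$$

Next, (4) shows that $0\le1-\theta_j/\tau_j\le\min\{1,\ \tau_j(3x_j^\top Yx_j+P_{jj})\}$. By Lemma 9, $\mathbb E[(1-\theta_j/\tau_j)^2]\le14\epsilon$. Cauchy–Schwarz then gives

$$\mathbb E\sum_j(\tau_j-\theta_j)|\psi_jz_j|\le\sqrt{14\epsilon}\,\beta.$$

Thus $\mathbb E[hZ]\ge V-(124\epsilon+\sqrt{14\epsilon})\beta$. Expanding $\mathbb E[(h-Z)^2]$ completes the proof. ∎

## C Proof of Theorem 6

We use the normalization of Appendix B with $y$ fixed, so that $\xi_i^2\le\sigma^2\mu_i$. Say that a random vector $e$ has *proxy* $v$ if $\mathbb E\exp(c^\top e)\le\exp(v\sigma^2\|c\|^2/2)$ for all $c$. We need an estimator whose error has proxy $1/k$.

**Lemma 12.** *Let $0<\eta\le1$ and $m>0$. There is a random diagonal matrix $\Omega$, whose law does not depend on $y$, with at most $m+12d/\eta^2$ nonzero entries in expectation and with the following properties:*

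1. *$\mathbb E[\Omega]=I$;*
2. *$\|X^\top\Omega X-I\|\le\eta$ almost surely;*
3. *$X^\top\Omega\xi$ has proxy $(1+\eta)/m$.*

**Proof.** Again start from $\omega=\mathbf 1$ and decrease all weights at unit speed. Let $M=X^\top\mathrm{diag}(\omega)X$. Now let coordinate $j$ jump by $\alpha_j$ at rate $1/\alpha_j$, where

$$\frac1{\alpha_j}=m\mu_j+\frac3\eta\,x_j^\top(Y_++Y_-)x_j,\qquad Y_\pm=\Big(\frac\eta2(1+t)I\pm(M-I)\Big)^{-1}.$$

Since $\alpha_jx_j^\top Y_\pm x_j\le\eta/3$, the jumps preserve positive definiteness. The Sherman–Morrison formula gives

$$\mathcal LY_+\preceq\Big(1-\frac\eta2-\frac1{1+\eta/3}\Big)Y_+^2\preceq0,\qquad \mathcal LY_-\preceq\Big(\frac1{1-\eta/3}-1-\frac\eta2\Big)Y_-^2\preceq0.$$

Stop when $\mathrm{tr}(Y_++Y_-)$ becomes large, as in Lemma 9. This shows that the process reaches time one and that $\mathbb E[\mathrm{tr}\,Y_\pm]\le2d/\eta$. Let $\Omega=\mathrm{diag}(\omega)$ at time one. The size bound and property 2 follow.

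Each $\omega_j$ is a local martingale with predictable quadratic variation $\int\alpha_j\,dt\le1/(m\mu_j)$. This gives property 1.

For property 3 we use the inequality $e^{a-a^2/6}\le1+a+a^2/3$ of Delyon (2009). It holds for all real $a$, because the difference of the logarithms vanishes at zero and has derivative $a^3/(9+9a+3a^2)$.

Let $z_j=(c^\top x_j)\xi_j$, so that $\sum_jz_j=0$. Assign to a jump at $j$ the value $a=\alpha_jz_j$. By the inequality,

$$\exp\Big(\sum_{\text{jumps up to }t}\Big(a-\frac{a^2}6\Big)-\frac13\int_0^t\sum_j\alpha_jz_j^2\,ds\Big)$$

is a nonnegative local supermartingale, so its expectation is at most one. Because $\alpha_j\xi_j^2\le\sigma^2/m$,

$$\sum_j\alpha_jz_j^2\le\frac{\sigma^2}m\|c\|^2,\qquad \sum_{\text{jumps}}a^2\le\frac{\sigma^2}m\,c^\top X^\top\Omega Xc\le(1+\eta)\frac{\sigma^2}m\|c\|^2.$$

Since $\sum_{\text{jumps}}a=c^\top X^\top\Omega\xi$, property 3 follows. ∎

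**Proof of Theorem 6.** Among the original rows in the support of $\mu$, choose $d$ rows of largest absolute determinant. Let $w_0$ interpolate their responses. By Cramer's rule, every row in the support is a combination of the chosen rows with coefficients in $[-1,1]$. On each original row in the support, the predictions of $w_0$ and $\bar w$ therefore differ by at most $d\sigma$. Averaging over $\mu$ gives $\|w_0-\bar w\|\le d\sigma$ in our normalization.

Take independent matrices $\Omega_j$ from Lemma 12, with parameters $(\eta_j,m_j)$, and iterate

$$w_j=w_{j-1}+X^\top\Omega_j(y-Xw_{j-1}).$$

For $j\ge1$, the estimator $w_j$ is linear and unbiased. Its error $e_j=w_j-\bar w$ satisfies

$$e_j=X^\top\Omega_j\xi-(X^\top\Omega_jX-I)e_{j-1}.$$

Suppose that $e_{j-1}$ has proxy $v_{j-1}$. Conditioning on $\Omega_j$ and using properties 2 and 3 shows that $e_j$ has proxy

$$v_j=\frac{1+\eta_j}{m_j}+\eta_j^2v_{j-1}.\tag{14}$$

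In the first round take $(\eta_1,m_1)=(\frac12,2)$. The vector $(X^\top\Omega_1X-I)e_0$ is centered and has norm at most $d\sigma/2$. By Hoeffding's lemma it has proxy $d^2/4$. By Cauchy–Schwarz, a sum of two vectors has proxy twice the sum of their proxies, so we may take $v_1=2d^2$.

Set $\epsilon=(d/k)^{1/3}\le1$, and let $J=O(\log2k)$ be the least integer with $4^{J-1}\ge16d^2k$. For $2\le j\le J$, take $\eta_j=\frac12$ and $m_j=2^{j-J+3}\epsilon k$. Then (14) gives

$$v_J\le\frac3{16\epsilon k}\sum_{i\ge0}2^{-i}+\frac{2d^2}{4^{J-1}}\le\frac1{2\epsilon k}.$$

Finish with one round that uses $\eta_{J+1}=\epsilon$ and $m_{J+1}=(1+3\epsilon)k$. Its error has proxy

$$v_{J+1}\le\frac1k\Big(\frac{1+\epsilon}{1+3\epsilon}+\frac\epsilon2\Big)\le\frac1k.$$

The expected number of responses over all rounds is at most

$$d+2+16\epsilon k+48dJ+(1+3\epsilon)k+12d/\epsilon^2=k+O\big(d^{1/3}k^{2/3}+d\log2k\big).\qquad∎$$
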